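\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{Oblivious branching programs with bounded repetition in an arbitrary order cannot efficiently compute CNFs of bounded incidence treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study branching programs that read each variable up to $c$ times and are not required to repeat one permutation of the variables.
For all $c \geq 1$ and $k \geq 2c+1$, we give monotone {\sc cnf}s of incidence graph treewidth at most $k$ whose oblivious read-$c$-times programs have size $n^{\Omega(k)}$, the hidden constant depending only on $c$.
The programs may be non-deterministic and semantic, and the order of the reads is arbitrary.
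The {\sc cnf}s have long clauses, so their primal graph treewidth is unbounded.
Our second result drops obliviousness at the price of passing from {\sc cnf}s to circuits: for sufficiently large $k$, circuits of treewidth $k$ can require non-deterministic syntactic read-$c$-times programs of size $n^{\Omega(k)}$.
For every fixed $c$, the same construction separates these programs from sentential decision diagrams ({\sc sdd}s) by a tight quasipolynomial gap.
Both results rest on a hypergraph parameter that we call piercing width.
\end{abstract}

\section{Introduction}
A {\sc cnf} with $n$ variables whose incidence graph has treewidth $k$ can be compiled into an ordered binary decision diagram ({\sc obdd}) of size $n^{O(k)}$ \cite{RazgonKR}.
Representations that follow a tree do better: they achieve {\sc fpt} size, that is, $f(k)\cdot n^{O(1)}$ \cite{BCMS,TDD}.
Razgon proved that {\sc fpt} size is impossible for {\sc obdd}s \cite{RazgonKR} and for non-deterministic read-once branching programs \cite{RazgonIPEC}, even when the primal graph has treewidth $k$.
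In \cite{RazgonIPEC} he asked what happens if each variable can be read $c$ times, for a constant $c$ independent of $k$.

A partial answer appears in \cite{RazgonObl}.
If the reads follow $c$ copies of one permutation, the size can be $\Omega(n^{k/(8c-4)})$, even for non-deterministic and semantic programs.
That paper points out that a general oblivious read-$c$-times program may arrange its reads in any fixed order.
This difference turned out to be decisive.
A {\sc cnf} with bounded primal treewidth and a bounded number of occurrences of each variable is a conjunction of two {\sc obdd}s of {\sc fpt} size with different orders \cite{RazgonSplit}.
Thus all the hard instances of \cite{RazgonKR,RazgonIPEC,RazgonObl} become easy with two reads in a free order.
We know of no published non-{\sc fpt} lower bound for {\sc cnf}s of bounded primal or incidence treewidth that applies even to a conjunction of two {\sc obdd}s.

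Our main result settles the oblivious case for incidence treewidth.
For all $c \geq 1$ and $k \geq 2c+1$, we construct monotone {\sc cnf}s of incidence treewidth at most $k$ for which every non-deterministic semantic oblivious read-$c$-times program has size at least
\[ n^{k/(8c)^{2c+5}} \]
(Theorem \ref{thcnf}).
For fixed $c$, this matches the {\sc obdd} upper bound up to a constant factor in the exponent.
It rules out {\sc fpt} size even if $c$ grows with $k$ as $o(\log k/\log\log k)$.
Each variable of our {\sc cnf}s occurs in at most $c+1$ clauses.
Hence one additional read suffices to check the clauses one by one with a deterministic oblivious program of linear size.
It also follows that the upper bound of \cite{RazgonSplit} does not extend to incidence treewidth, for any constant number of {\sc obdd}s.

Our second result concerns the non-deterministic syntactic read-$c$-times programs of Borodin, Razborov and Smolensky \cite{BRS}, which need not be oblivious.
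We prove a lower bound of $n^{k/2^{O(c)}}$ for functions computed by circuits of treewidth $k$, where $k$ is sufficiently large in terms of $c$ (Theorem \ref{thcircuit}).
Letting $k$ grow, we obtain functions with {\sc sdd}s \cite{SDD} of size $O(n^2)$ that require such programs of size $n^{\Omega(\log n)}$ for every fixed $c$ (Theorem \ref{thsdd}).
Separations of this order were known for a repeated permutation \cite{RazgonObl} and for read-once programs (see \cite{ACMS}).
The gap is the largest possible, since an {\sc sdd} of polynomial size has a non-deterministic read-once program of size $n^{O(\log n)}$ \cite{RazgonCP}.

Two cases of the question of \cite{RazgonIPEC} are not covered by these results.
We prove no lower bound in terms of primal treewidth, and we prove none for non-oblivious programs computing {\sc cnf}s.

The proof in \cite{RazgonObl} cuts a permutation into two parts and uses the matching width of a graph to find many clauses divided by the cut.
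We cut the sequence of reads into $2c$ parts and look for many clauses such that no part sees all the variables of any one of them.
The \emph{piercing width} measures how many such clauses can be guaranteed.
The main step shows that there are $\Omega(k\log n)$ of them, for fixed $c$, along one branch of a suitable tree decomposition.
To find the branch, we run a streaming algorithm for piercing intervals and use the current bag as its memory.
The tree offers a child for each decision of the algorithm about what to forget.
The $2c$ parts then play the role of players who must solve number-on-the-forehead set disjointness.

We now describe the sources of our tools and other related work.
The use of multiparty communication against oblivious programs is due to Babai, Nisan and Szegedy \cite{BNS}, and the decomposition of syntactic programs follows \cite{BRS}.
A linear lower bound for multiparty disjointness was proved by Rao and Yehudayoff \cite{RY}.
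We need a non-deterministic version.
We derive it directly, with a worse dependence on the number of players, using their idea of comparing disjointness with a parity.
The streaming algorithm is essentially that of Cabello and P\'erez-Lantero \cite{CP} for interval selection, a problem studied earlier in \cite{EHR}.
Our hypergraphs resemble the recursively built $k$-trees of Ramsey-type results such as \cite{DOSV}.

Non-{\sc fpt} lower bounds in terms of incidence treewidth are known for structured decision {\sc dnnf}s \cite{CCR}, a model without repetition.
The work closest to our second result is the recent superpolynomial lower bound for syntactic read-$c$-times programs solving tree evaluation \cite{TEP}.
In that problem the variables are multi-valued and the tables at the nodes of the tree belong to the input.
Theorem \ref{thcircuit} concerns Boolean variables and holds for fixed treewidth.

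Section \ref{prelim} contains the definitions.
Section \ref{lbmain} constructs the hard functions and deduces the results from one technical theorem.
Section \ref{lbpierce} proves that theorem from a bound on the piercing width, which is established in Section \ref{secwidth}.

\section{Preliminaries} \label{prelim}
Throughout the paper, $c \geq 1$ is the number of allowed reads, and we put
\[ m=2c, \qquad a=2c+1. \]
We write $\log$ for the logarithm to base $2$.

A \emph{non-deterministic branching program}, or simply a \emph{program}, is a directed acyclic graph $Z$ with one root and one leaf, in which an edge may carry a literal.
It accepts an assignment if all the literals on some root-leaf path are true.
A path is \emph{consistent} if it does not carry two opposite literals.
The size $|Z|$ is the number of nodes plus the number of edges.
A program with $n$ variables needs at most $2n+1$ edges between two nodes, so this measure is polynomially related to the number of nodes and $n$.

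A program is \emph{$c$-oblivious} if there is a sequence $\sigma$ of variables, containing each variable at most $c$ times, such that the variables along every consistent root-leaf path form a subsequence of $\sigma$.
This restriction is \emph{semantic}: it says nothing about inconsistent paths.
The model of \cite{RazgonObl} is the case where $\sigma$ consists of $c$ copies of one permutation.
A conjunction of $c$ non-deterministic {\sc obdd}s with different orders is another special case.

A program is \emph{read-$c$-times} if no path, consistent or not, carries more than $c$ literals of the same variable.
This restriction is \emph{syntactic}, and different paths may use different orders.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree.
The ends of every edge must share a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree.
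The \emph{treewidth} is the least $k$ for which there is such a decomposition with bags of size at most $k+1$.
The \emph{pathwidth} is defined in the same way with paths in place of trees.
The \emph{incidence graph} of a {\sc cnf} joins each clause to its variables.
The \emph{primal graph} joins two variables if they share a clause.
The treewidth of a circuit is that of its underlying undirected graph.
Our circuits use binary {\sc and} and {\sc xor} gates.

A \emph{vtree} is an ordered full binary tree whose leaves are the variables.
An {\sc sdd} \cite{SDD} respecting a vtree is a constant, a literal, or a \emph{decision node} $\bigvee_i (p_i \wedge s_i)$ attached to an internal node $u$ of the vtree.
The \emph{primes} $p_i$ are {\sc sdd}s respecting the left subtree of $u$, and they are satisfiable, mutually exclusive and exhaustive.
The \emph{subs} $s_i$ are {\sc sdd}s respecting the right subtree of $u$.
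Decision nodes may be shared, and the size is the total number of pairs $(p_i,s_i)$.
We do not require {\sc sdd}s to be compressed.

We use the following inequality of Babai, Nisan and Szegedy.

\begin{lemma}[\cite{BNS}, see also \cite{Raz}] \label{cube}
Let $y=(y_1,\dots,y_m)$ have independent components, each with finitely many values.
Let $\phi(y)\in\{-1,1\}$, and for each $i$ let $g_i(y)\in\{0,1\}$ be a function that does not depend on $y_i$.
Then
\[ \Bigl|\,\mathbb{E}\Bigl[\phi(y)\prod_{i=1}^m g_i(y)\Bigr]\Bigr|^{2^m} \leq \mathbb{E}\prod_{\omega\in\{0,1\}^m}\phi(y^\omega), \]
where $y^0,y^1$ are independent copies of $y$ and $y^\omega=(y_1^{\omega_1},\dots,y_m^{\omega_m})$.
\end{lemma}

The lemma follows from $m$ applications of the Cauchy--Schwarz inequality and is usually stated for uniform distributions.
Our probabilities are rational, and this case reduces to the uniform one by duplicating values.

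\section{Lower bounds parameterized by treewidth} \label{lbmain}
We define a family of hypergraphs and two functions based on each of them.
We show that both functions have small width.
Then we state the technical lower bound and restate it in terms of treewidth and {\sc sdd} size.

Let $H$ be a hypergraph.
The {\sc cnf} $EC(H)$ has a variable $X_e$ for each edge $e$ and a clause $C_v=\bigvee_{e\ni v}X_e$ for each vertex $v$.
Its satisfying assignments are the edge covers of $H$.

Let $r,q \geq 1$.
Consider the tree of all words of length at most $r$ over the alphabet $\{1,\dots,a\}$, in which the children of a word $t$ are $t1,\dots,ta$.
Give each non-empty word $s$ its own \emph{block} $K_s$ of $q$ vertices.
A non-empty prefix $s$ of $t$, possibly $t$ itself, is \emph{alive at $t$} if the last letter of $s$ does not appear in $t$ after position $|s|$.
For instance, the prefixes alive at $12131$ are $12$, $1213$ and $12131$.
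At most one prefix is alive for each letter.
Let $B_t$ be the union of the blocks of the prefixes alive at $t$, so that $|B_t| \leq aq$.

The vertices of the hypergraph $H_{r,q}$ are those of all the blocks.
Its edges are all non-empty sets of at most $c+1$ vertices that are contained in some $B_t$.
In particular, every singleton is an edge.
A \emph{branch} of $H_{r,q}$ is the union of the blocks of all non-empty prefixes of a word of length $r$.
It has $qr$ vertices.

The first function is the {\sc cnf}
\[ F_{r,q}=EC(H_{r,q}). \]
The second one is defined for $q \geq m$.
It has an additional variable $Y_S$ for each set $S$ of $m$ vertices lying in one block, and it equals
\[ G_{r,q}=\bigoplus_S Y_S\prod_{v\in S}\ell_v, \qquad \text{where } \ell_v=\bigoplus_{e\ni v}X_e. \]
Neither function is constant.

\begin{lemma} \label{twf}
The incidence graph of $F_{r,q}$ has treewidth at most $aq$.
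The number $n$ of variables of either function satisfies $a^r \leq n \leq 4a^r(aq)^{2c}$.
\end{lemma}

{\bf Proof.}
Give each word $t$ the bag $\{C_v : v\in B_t\}$.
The words at which $s$ is alive are obtained by extending $s$ without using its last letter, so they form a subtree.
For each edge $e$, attach a leaf with the bag $\{X_e\}\cup\{C_v : v\in e\}$ to a word $t$ with $e\subseteq B_t$.
This is a tree decomposition with bags of size at most $aq+1$.

There are between $a^r$ and $2a^r$ non-empty words.
Each contributes at least one variable of its own, and at most $(aq)^{c+1}+q^{m} \leq 2(aq)^{2c}$ variables.
$\blacksquare$

\begin{lemma} \label{sddsize}
Let $b=aq+1$.
The functions $F_{r,q}$, $G_{r,q}$ and their negations have {\sc sdd}s of size $O(2^{3b}n)$.
Moreover, $G_{r,q}$ has a circuit of treewidth at most $3b$.
\end{lemma}

{\bf Proof.}
Assign each $X_e$ to one word $t$ with $e\subseteq B_t$, in such a way that the singletons of $K_t$ are assigned to $t$.
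Assign $Y_S$ to the word whose block contains $S$.
We define a vtree $T_t$ for each word $t$, starting with the longest words.
List the vtrees of the children of $t$, then the variables $X_e$ assigned to $t$, and then, in the case of $G_{r,q}$, the variables $Y_S$ assigned to $t$.
Combine the items from left to right, making each further item the right child of a new root.
Call these new roots the \emph{nodes of $t$}.
For a non-empty $t$, the list ends with a variable.
Hence, in the vtree of the empty word, every right child either is a leaf or has a leaf as its own right child.

Given an assignment, we associate a \emph{state} of at most $b$ bits with each node of this vtree.
The state of a leaf is the value of its variable.
The state of a node $u$ of $t$ consists of the following bits.
\begin{itemize}
\item For each $v\in B_t$, the disjunction (for $F_{r,q}$) or the parity (for $G_{r,q}$) of the variables $X_e$ below $u$ with $v\in e$.
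\item For $F_{r,q}$, the conjunction of the clauses $C_v$ with $v\in K_s$, over all $s\neq t$ such that $T_s$ lies below $u$.
For $G_{r,q}$, the parity of the terms whose variable $Y_S$ lies below $u$.
\end{itemize}
All the variables $X_e$ with $e$ meeting $K_s$ belong to $T_s$.
Also, if $v\in B_t\setminus B_{ti}$, then no $X_e$ with $v\in e$ belongs to $T_{ti}$.
Therefore the state of a node is determined by the states of its two children.
The state of the root is the value of the function.

For each node $u$ and each attainable state of $u$, we build an {\sc sdd} saying that $u$ has this state.
At a leaf it is a literal.
At an internal node it is a decision node whose primes are the {\sc sdd}s of the attainable states of the left child.
Each sub must say that the state of the right child $u'$ belongs to a certain set.
If $u'$ is a leaf, this is a constant or a literal.
Otherwise the right child of $u'$ is a leaf, and we use one more decision node, attached to $u'$.
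Its primes describe the states of the left child of $u'$, and its subs are constants or literals.
In total we use $O(2^{3b})$ pairs per node of the vtree.

For $G_{r,q}$, the state of a node is computed from the states of its children by at most $b$ gates.
Indeed, we either use at most one {\sc xor} gate per bit, or add one term using at most $m+1 \leq b$ gates.
Bits that are empty sums need no gate.
Put these gates, together with the at most $2b$ gates or inputs holding the states of the children, into the bag of the node.
This gives a tree decomposition of the circuit with bags of size at most $3b$.
$\blacksquare$

The next theorem is proved in Section \ref{lbpierce}.

\begin{theorem} \label{maintheor}
\begin{enumerate}
\item If $qr \geq 8c^2$, then every $c$-oblivious program computing $F_{r,q}$ has size at least $2^{qr/(8c)^{2c+3}}$.
\item If $q \geq 32c^3$, then every read-$c$-times program computing $G_{r,q}$ has size at least $2^{qr/2^{8c+3}}$.
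\end{enumerate}
\end{theorem}

The results announced in the Introduction follow by choosing $q$ and $r$.

\begin{theorem} \label{thcnf}
For all $c \geq 1$ and $k \geq 2c+1$, there is an infinite class of monotone {\sc cnf}s with the following properties.
Their incidence graphs have treewidth at most $k$, and each variable occurs in at most $c+1$ clauses.
Every $c$-oblivious program computing a member of the class with $n$ variables has size at least $n^{k/(8c)^{2c+5}}$.
\end{theorem}

{\bf Proof.}
Put $q=\lfloor k/a\rfloor \geq k/(6c)$ and take $F_{r,q}$ for all sufficiently large $r$.
By Lemma \ref{twf}, the treewidth is at most $k$ and $n \leq a^{2r}$.
Since $\log a \leq 2c$, we have $r \geq (\log n)/(4c)$, and so $qr \geq k\log n/(8c)^2$.
Now apply the first part of Theorem \ref{maintheor}.
$\blacksquare$

\begin{theorem} \label{thcircuit}
For every $c \geq 1$ and every $k$ that is sufficiently large in terms of $c$, there is an infinite class of functions with circuits of treewidth at most $k$ whose read-$c$-times programs have size at least $n^{k/2^{O(c)}}$.
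\end{theorem}

{\bf Proof.}
Let $q$ be the largest integer with $3(aq+1) \leq k$, and take $G_{r,q}$ for all sufficiently large $r$.
The treewidth bound follows from Lemma \ref{sddsize}.
For large $k$ we have $q \geq 32c^3$ and, as in the previous proof, $qr=\Omega(k\log n/c^2)$.
Now apply the second part of Theorem \ref{maintheor}.
$\blacksquare$

\begin{theorem} \label{thsdd}
There is an infinite family of functions with {\sc sdd}s of size $O(n^2)$ whose read-$c$-times programs have size $n^{\Omega(\log n)}$ for every fixed $c$.
There is also a family of monotone {\sc cnf}s with the same properties with respect to $c$-oblivious programs.
\end{theorem}

{\bf Proof.}
Let $h$ be a large integer.
For each $c \leq \log h$, take the function $G_{r,q}$ defined for this $c$, with $r=\lfloor h/\log a\rfloor$ and $q=\lfloor h/(3a)\rfloor$.
Let $G^*$ be the conjunction of these functions on disjoint sets of variables.
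By Lemma \ref{twf}, its number of variables satisfies $2^h/3 \leq n \leq 2^{2h}$.

For each conjunct we have $2^{3b} \leq 8\cdot 2^h$.
A conjunction $f\wedge f'$ on disjoint sets of variables is expressed by the decision node $(f\wedge f')\vee(\neg f\wedge false)$.
So Lemma \ref{sddsize} gives an {\sc sdd} for $G^*$ of size $O(2^hn)=O(n^2)$.

Now fix $c$ and consider a read-$c$-times program for $G^*$.
Substitute satisfying assignments for all the conjuncts except the one defined for $c$.
This preserves the restriction on the program and does not increase its size.
By Theorem \ref{maintheor}, the size is $2^{\Omega(h^2)}=n^{\Omega(\log n)}$.
The second statement is proved in the same way with $F_{r,q}$.
$\blacksquare$

\section{Lower bounds parameterized by the piercing width} \label{lbpierce}
The following parameter plays the role that matching width has in \cite{RazgonObl}.

\begin{definition}
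A \emph{$c$-schedule} of a hypergraph $H$ assigns to each edge $e$ a set $\tau(e)\subseteq\{1,\dots,L\}$ of at most $c$ \emph{times}, where $L$ is arbitrary.
Different edges may share times.
A \emph{window} of a vertex $v$ is a closed real interval with ends in $\{1,\dots,L\}$ that meets $\tau(e)$ for every edge $e\ni v$.
A set of real numbers \emph{pierces} $v$ if it meets every window of $v$.

The \emph{$c$-piercing width} of $H$ is the largest $w$ such that, for every $c$-schedule, some set of $2c-1$ points pierces at least $w$ vertices.
\end{definition}

In terms of $EC(H)$, a window of $v$ is a period of time during which all the variables of $C_v$ are read.

\begin{example} \label{ex}
Let the vertices of $H$ be $1,\dots,N$.
If all the edges have size at most $c$, then $\tau(e)=e$ is a $c$-schedule in which $[v,v]$ is a window of $v$.
So the $c$-piercing width is at most $2c-1$.

Suppose instead that every non-empty set of at most $c+1$ vertices is an edge.
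Then no $c$-schedule has $c+1$ pairwise disjoint windows, because the edge formed by their vertices would need $c+1$ times.
A finite family of intervals without $c+1$ pairwise disjoint members can be met by $c$ points.
So the $c$-piercing width is $N$.
\end{example}

A large piercing width forces oblivious programs to be large.

\begin{theorem} \label{engine}
Let $H$ be a hypergraph in which every singleton is an edge and every edge has at most $c+1$ vertices.
Suppose that the $c$-piercing width of $H$ is at least $w$, where $w \geq 8c^2$.
Then every $c$-oblivious program computing $EC(H)$ has size at least $2^{w/(8c)^{2c+3}}$.
\end{theorem}

We prove Theorem \ref{engine} in Section \ref{secengine}.
The following companion statement is proved in Section \ref{secwidth}.

\begin{theorem} \label{branch}
For every $c$-schedule of $H_{r,q}$, some set of $2c-1$ points pierces all the vertices of some branch.
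In particular, the $c$-piercing width of $H_{r,q}$ is at least $qr$.
\end{theorem}

{\bf Proof of the first part of Theorem \ref{maintheor}.}
By Theorem \ref{branch}, we can apply Theorem \ref{engine} to $H_{r,q}$ with $w=qr$.
$\blacksquare$

The second part is proved in Section \ref{secsyntactic}.

\subsection{Proof of Theorem \ref{engine}} \label{secengine}
We write the function of a small program as a disjunction of few simple functions.
Then we exhibit a distribution under which each of them accounts for an exponentially small share of the satisfying assignments.
In this subsection, $H$ contains all singletons and has edges of size at most $c+1$.

A \emph{frame} is a sequence $(V_1,\dots,V_m)$ of sets of variables, which may overlap.
A \emph{product} over the frame is a function $g_1\wedge\dots\wedge g_m$ in which $g_i$ depends only on $V_i$.
The frame \emph{splits} a vertex $v$ if no $V_i$ contains all the variables of $C_v$.

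Let $\tau$ be a $c$-schedule and let $\Gamma=\{\gamma_1<\dots<\gamma_{m-1}\}$ be a set of points.
Put $\gamma_0=-\infty$ and $\gamma_m=+\infty$.
The \emph{frame of $(\tau,\Gamma)$} is given by
\[ V_i=\{X_e : \tau(e) \text{ meets the open interval } (\gamma_{i-1},\gamma_i)\}. \]

\begin{observation} \label{obsframe}
The frame of $(\tau,\Gamma)$ splits every vertex pierced by $\Gamma$.
If at most $m-1$ variables are added to $V_1$, then at most $m^2$ vertices cease to be split.
\end{observation}

{\bf Proof.}
If $V_i$ contains all the variables of $C_v$, then the times lying in $(\gamma_{i-1},\gamma_i)$ span a window of $v$ that avoids $\Gamma$.
The second statement holds because each variable occurs in at most $c+1 \leq m$ clauses.
$\blacksquare$

\begin{lemma} \label{decobl}
Let $H$ have $c$-piercing width at least $w$, and let $Z$ be a $c$-oblivious program computing $EC(H)$.
Then there is a frame that splits at least $w-m^2$ vertices and such that $EC(H)$ is a disjunction of at most $|Z|^{m-1}$ products over this frame.
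\end{lemma}

{\bf Proof.}
Let $\sigma$ be the sequence followed by $Z$, and let $\tau(e)$ be the set of positions of $X_e$ in $\sigma$.
Choose a set $\Gamma$ of $m-1$ points piercing at least $w$ vertices.
Take the frame of $(\tau,\Gamma)$ and add to $V_1$ the variables that stand in $\sigma$ at positions belonging to $\Gamma$.
By Observation \ref{obsframe}, this frame splits at least $w-m^2$ vertices.

Let $P$ be a consistent root-leaf path.
Fix an embedding of its sequence of variables into $\sigma$.
This gives increasing times to the labelled edges of $P$.
For each $\gamma_i\in\Gamma$ we define a \emph{mark}.
If an edge of $P$ has time $\gamma_i$, the mark is this edge.
Otherwise it is the head of the last edge with time less than $\gamma_i$, or the root if there is no such edge.
Removing the marked edges and cutting at the marked nodes leaves $m$ consecutive, possibly trivial, subpaths $P_1,\dots,P_m$.
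The times on $P_i$ lie in $(\gamma_{i-1},\gamma_i)$.

Let $g_i$ say that $Z$ has a path from the first node of $P_i$ to its last node on which all the literals are true and all the variables belong to $V_i$.
Conjoin $g_1$ with the literals of the marked edges.
Then $g=g_1\wedge\dots\wedge g_m$ is a product over our frame.
It is true on every assignment that satisfies the literals of $P$.
Conversely, if $g$ is true, the witnessing paths and the marked edges form a root-leaf path with true literals, so $Z$ accepts.
Hence $EC(H)$ is the disjunction of these products over all $P$.
Each product is determined by its sequence of marks, and there are at most $|Z|^{m-1}$ such sequences.
$\blacksquare$

Next we select split vertices that do not interfere with each other.

\begin{lemma} \label{isolate}
Let $U$ be a set of vertices split by a frame $(V_1,\dots,V_m)$.
Then there are a set $U'\subseteq U$ with $|U'| \geq |U|/(m^2+1)$ and edges $e(v,i)$, for $v\in U'$ and $1 \leq i \leq m$, such that
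\[ X_{e(v,i)}\notin V_i \qquad\text{and}\qquad e(v,i)\cap U'=\{v\}. \]
\end{lemma}

{\bf Proof.}
For each $v\in U$ and each $i$, choose an edge $e(v,i)\ni v$ whose variable is not in $V_i$.
Form a graph on $U$ by joining each $v$ to the other vertices of $U$ that lie in $e(v,1)\cup\dots\cup e(v,m)$.
This graph has at most $mc|U|$ edges, so its average degree is at most $2mc=m^2$.
By Tur\'an's theorem, it has an independent set $U'$ of the required size.
$\blacksquare$

The last ingredient is a non-deterministic lower bound for multiparty disjointness.

\begin{lemma} \label{disj}
Let $y_{v,i}$, for $1 \leq v \leq N$ and $1 \leq i \leq m$, be Boolean variables, and write $y_i=(y_{1,i},\dots,y_{N,i})$.
Suppose that
\[ D=\bigwedge_{v=1}^N \neg(y_{v,1}\wedge\dots\wedge y_{v,m}) \]
is a disjunction of $R$ functions of the form $g_1\wedge\dots\wedge g_m$, where $g_i$ does not depend on $y_i$.
Then $\ln R \geq N/(4(4m)^m)$.
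\end{lemma}

{\bf Proof.}
Set each variable to $1$ independently with probability $p=1/(4m)$.
Since $1-x \geq e^{-5x/4}$ for $0 \leq x \leq 1/5$,
\begin{equation} \label{eqtotal}
\Pr[D=1]=(1-p^m)^N \geq \exp\bigl(-\tfrac54 p^mN\bigr).
\end{equation}

Let $g$ be one of the $R$ functions, and put $\phi(y)=(-1)^{\sum_v\prod_i y_{v,i}}$.
If $g=1$, then $D=1$ and hence $\phi=1$.
Therefore $\Pr[g=1]=\mathbb{E}[\phi g]$.
In the notation of Lemma \ref{cube},
\[ \prod_{\omega}\phi(y^\omega)=\prod_{v=1}^N(-1)^{\prod_i(y^0_{v,i}+y^1_{v,i})}. \]
The $N$ factors on the right are independent.
The factor of $v$ equals $-1$ exactly when $y^0_{v,i}\neq y^1_{v,i}$ for all $i$, which has probability $(2p(1-p))^m$.
By Lemma \ref{cube} and the inequality $(1-p)^m \geq 1-mp=3/4$,
\begin{equation} \label{eqone}
\Pr[g=1] \leq \bigl(1-2(2p(1-p))^m\bigr)^{N/2^m} \leq \exp\bigl(-\tfrac32 p^mN\bigr).
\end{equation}
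Comparing \eqref{eqtotal} with \eqref{eqone}, we get $R \geq \exp(p^mN/4)$.
$\blacksquare$

{\bf Proof of Theorem \ref{engine}.}
Let $Z$ be a $c$-oblivious program for $EC(H)$.
Take the frame given by Lemma \ref{decobl}.
It splits at least $w-m^2 \geq w/2$ vertices.
Lemma \ref{isolate} provides a set $U'$ of $N \geq w/(2(m^2+1))$ vertices together with edges $e(v,i)$.
Introduce variables $y_{v,i}$ for $v\in U'$ and $1 \leq i \leq m$, and make the following substitution.
\begin{itemize}
\item For each vertex $u\notin U'$, put $X_{\{u\}}=1$.
\item For each $e$ among the chosen edges, let $X_e$ be the disjunction of the literals $\neg y_{v,i}$ over all $(v,i)$ with $e(v,i)=e$.
\item Put $X_e=0$ for all other edges.
\end{itemize}
The first two rules concern different edges, because every chosen edge meets $U'$.

Each clause $C_u$ with $u\notin U'$ becomes true.
For $v\in U'$, the only chosen edges containing $v$ are $e(v,1),\dots,e(v,m)$, and they are not chosen for any other vertex.
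So $C_v$ becomes $\neg(y_{v,1}\wedge\dots\wedge y_{v,m})$, and $EC(H)$ becomes the function $D$ of Lemma \ref{disj}.

The variable $y_{v,i}$ affects only $X_{e(v,i)}$, which is not in $V_i$.
Hence the $i$-th factor of each product does not depend on $y_i$ after the substitution.
Lemma \ref{disj} gives $(m-1)\ln|Z| \geq N/(4(4m)^m)$.
Since $(m-1)(m^2+1) \leq m^3$,
\[ \ln|Z| \geq \frac{w}{8m^3(4m)^m} \geq \frac{w}{(4m)^{m+3}}=\frac{w}{(8c)^{2c+3}}. \]
$\blacksquare$

\subsection{Proof of the second part of Theorem \ref{maintheor}} \label{secsyntactic}
Without obliviousness, different products have different frames.
So we need a single distribution under which all of them are small.
For $G_{r,q}$, the uniform distribution has this property.
Call a frame \emph{good} if it splits all but at most $m^2$ vertices of some branch of $H_{r,q}$.

\begin{lemma} \label{decsyn}
Let $Z$ be a read-$c$-times program computing $G_{r,q}$.
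Then $G_{r,q}$ is a disjunction of at most $|Z|^{m-1}$ functions, each of which is a product over some good frame.
\end{lemma}

{\bf Proof.}
For a node $u$ of $Z$, let $\kappa_e(u)$ be the largest number of literals of $X_e$ on a path from the root to $u$.
Let $P$ be a consistent root-leaf path with nodes $u_0,\dots,u_L$, and give time $j$ to its $j$-th edge.
The numbers $\kappa_e(u_j)$ do not decrease along $P$, and they lie between $0$ and $c$.
Therefore
\[ \tau(e)=\{j : \kappa_e(u_j)>\kappa_e(u_{j-1})\} \]
is a $c$-schedule.
If $X_e$ occurs on \emph{any} path of $Z$ from $u_j$ to $u_{j'}$, then $\kappa_e(u_{j'})>\kappa_e(u_j)$, and so $\tau(e)$ meets $\{j+1,\dots,j'\}$.

Let $\Gamma$ be the set given by Theorem \ref{branch} for $\tau$.
Define the marks and the subpaths $P_1,\dots,P_m$ as in the proof of Lemma \ref{decobl}.
Let $g_i$ say that $Z$ has a path with true literals from the first node of $P_i$ to its last node.
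Conjoin $g_1$ with the literals of the marked edges.
As before, $g_1\wedge\dots\wedge g_m$ is determined by the sequence of marks, and $G_{r,q}$ is the disjunction of these functions over all $P$.

Take the frame of $(\tau,\Gamma)$.
Add all the variables $Y_S$ to each of its sets, and add the variables of the marked edges to the first set.
By the first paragraph, $g_1\wedge\dots\wedge g_m$ is a product over the resulting frame.
By Observation \ref{obsframe}, this frame is good.
$\blacksquare$

\begin{lemma} \label{smallprod}
Let $q \geq 4m^3$, and let $g$ be a product over a good frame such that $g$ implies $G_{r,q}$.
Then, under the uniform distribution,
\[ \Pr[g=1] \leq \exp\Bigl(-\frac{qr}{4m^3\cdot 4^m}\Bigr). \]
\end{lemma}

{\bf Proof.}
Apply Lemma \ref{isolate} to the split vertices of a branch witnessing that the frame is good.
We obtain edges $e(v,i)$ and a set $U'$ with
\[ |U'| \geq \frac{qr-m^2}{m^2+1} \geq \frac{qr}{2m^2}. \]
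In each of the $r$ blocks of the branch, divide the vertices of $U'$ into as many disjoint \emph{groups} of size $m$ as possible.
Fewer than $mr \leq qr/(4m^2)$ vertices are left over, so the number of groups is $M \geq qr/(4m^3)$.

For each group $S=\{v_1,\dots,v_m\}$, put $z_{S,i}=X_{e(v_i,i)}$, and call these variables \emph{selected}.
They are pairwise distinct, and $z_{S,i}$ is the only selected variable in $\ell_{v_i}$.
Let $z_i$ be the vector of the variables $z_{S,i}$ over all groups $S$.
The $i$-th factor of $g$ does not depend on $z_i$.

Since $g$ implies $G_{r,q}$, we have $\Pr[g=1]=|\mathbb{E}[(-1)^{G_{r,q}}g]|$.
For each assignment to the non-selected variables, apply Lemma \ref{cube} to $(z_1,\dots,z_m)$.
Averaging over these assignments and using Jensen's inequality, we get
\[ \Pr[g=1]^{2^m} \leq \mathbb{E}\,(-1)^{\sum_S Y_S\delta_S}, \qquad\text{where } \delta_S=\bigoplus_{\omega\in\{0,1\}^m}\prod_{v\in S}\ell_v(z^\omega). \]
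Here $S$ ranges over all sets of $m$ vertices lying in one block.
The expectation is over $z^0$, $z^1$ and the non-selected variables.

The values $\delta_S$ do not depend on the $Y$-variables.
Averaging over the $Y$-variables shows that the right-hand side is the probability that all the $\delta_S$ are $0$.
If $S$ is one of the groups, then $\ell_{v_i}$ is $z_{S,i}$ plus a sum of non-selected variables, and hence
\[ \delta_S=\prod_{i=1}^m\bigl(z^0_{S,i}\oplus z^1_{S,i}\bigr). \]
These $M$ values are independent, and each equals $1$ with probability $2^{-m}$.
Therefore $\Pr[g=1] \leq (1-2^{-m})^{M/2^m} \leq \exp(-M/4^m)$.
$\blacksquare$

{\bf Proof of the second part of Theorem \ref{maintheor}.}
Fix a set $S$ of $m$ vertices of one block.
Each $\ell_v$ has a private variable $X_{\{v\}}$, so $\prod_{v\in S}\ell_v=1$ with probability $2^{-m}$.
In this event, flipping $Y_S$ flips $G_{r,q}$.
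Thus $\Pr[G_{r,q}=1] \geq 2^{-m-1}$.

Let $Z$ be a read-$c$-times program for $G_{r,q}$.
We have $|Z| \geq 2$ and $q \geq 32c^3=4m^3$.
Lemmas \ref{decsyn} and \ref{smallprod} give
\[ |Z|^{2m} \geq 2^{m+1}|Z|^{m-1} \geq \exp\Bigl(\frac{qr}{4m^3\cdot 4^m}\Bigr). \]
The bound follows because $8m^4\cdot 4^m=128c^4\cdot 16^c \leq 2^{8c+3}$.
$\blacksquare$

\section{Piercing width vs. treewidth} \label{secwidth}
By the treewidth and pathwidth of a hypergraph we mean those of the graph in which two vertices are adjacent if they share an edge.
We first note that piercing width is bounded in terms of pathwidth.

\begin{proposition}
A hypergraph of pathwidth $p$ has $c$-piercing width at most $(2c-1)(p+1)$.
\end{proposition}

{\bf Proof.}
Number the bags of an optimal path decomposition in order, and let $\tau(e)$ consist of the number of one bag containing $e$.
The numbers of the bags containing $v$ span a window of $v$.
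Each point lies in at most $p+1$ of these windows.
$\blacksquare$

A graph with $N$ vertices and treewidth $k \geq 1$ has pathwidth $O(k\log N)$.
So, for fixed $c$, the $c$-piercing width is $O(k\log N)$.
The bags $B_t$ show that $H_{r,q}$ has treewidth less than $aq$, and hence Theorem \ref{branch} says that this order of magnitude is attained.

We now prove that theorem.
Within one bag, the argument of Example \ref{ex} applies.

\begin{lemma} \label{disjoint}
For every $c$-schedule of $H_{r,q}$ and every word $t$, the windows of the vertices of $B_t$ do not include $c+1$ pairwise disjoint ones.
\end{lemma}

{\bf Proof.}
Consider $c+1$ windows of vertices $v_0,\dots,v_c\in B_t$, where the vertices need not be distinct.
The set $e=\{v_0,\dots,v_c\}$ is an edge, so each of these windows meets $\tau(e)$.
Since $|\tau(e)| \leq c$, two of the windows share a point.
$\blacksquare$

A branch has $r$ blocks, whereas a bag holds at most $a$ of them.
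The next lemma shows that it is enough to remember a few intervals at a time, without ever recalling a forgotten one.
It is a form of the algorithm of \cite{CP}, and we prove it in Section \ref{seconline}.

\begin{lemma} \label{online}
There is a procedure that receives closed intervals with integer ends one at a time and stores some of them.
At each step, the stored intervals are chosen from the previously stored ones and the one just received.
After each step there is a number $\nu \geq 1$ such that
\begin{enumerate}
\item at most $2\nu$ intervals are stored;
\item some $\nu$ of the stored intervals are pairwise disjoint;
\item some set of $2\nu-1$ points meets all the intervals received so far.
\end{enumerate}
\end{lemma}

{\bf Proof of Theorem \ref{branch}.}
Fix a $c$-schedule.
We build a word letter by letter, starting from the empty word.
Whenever we reach a non-empty word $s$, we feed all the windows of all the vertices of $K_s$ to the procedure of Lemma \ref{online}.
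We call $s$ the \emph{owner} of these inputs.
We maintain the invariant that the owner of each stored interval is alive at the current word.

While the invariant holds, the stored intervals are windows of vertices of one bag.
By Lemma \ref{disjoint} and the second property of the procedure, $\nu \leq c$.
By the first property, at most $2c$ intervals are stored.

Let $t$ be the current word, with $|t|<r$.
The stored intervals have at most $2c$ owners, and there are $2c+1$ letters.
Choose a letter $i$ that is not the last letter of any of these owners, and move to $ti$.
All these owners are alive at $ti$, and so is $ti$ itself.
Hence the invariant holds while the windows of the vertices of $K_{ti}$ are processed.

When the word has length $r$, the procedure has received all the windows of all the vertices of a branch.
By the third property, at most $2c-1$ points meet all of them.
(If there were no windows, any set of points will do.)
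Adding arbitrary points gives a set of exactly $2c-1$ points.
$\blacksquare$

\subsection{Proof of Lemma \ref{online}} \label{seconline}
The procedure maintains a finite set $\Delta\subseteq\mathbb{Z}+\frac12$.
We call the components of $\mathbb{R}\setminus\Delta$ \emph{gaps} and let $\nu=|\Delta|+1$ be their number.
For a gap $J$, let $\mathcal{I}_J$ be the family of the received intervals that are contained in $J$.
We maintain the following two conditions for every gap $J$.
\begin{itemize}
\item The family $\mathcal{I}_J$ is non-empty, and its members have a common point.
\item The stored members of $\mathcal{I}_J$ are $I^-_J$, a shortest one among those with the smallest right end, and $I^+_J$, a shortest one among those with the largest left end.
These two may coincide.
\end{itemize}
No other intervals are stored.

These conditions imply the lemma.
At most $2\nu$ intervals are stored.
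The $\nu$ intervals $I^-_J$ lie in different gaps, so they are pairwise disjoint.
The set $\Delta$, together with one common point of each $\mathcal{I}_J$, has $2\nu-1$ points and meets every received interval.

We store the first interval and put $\Delta=\emptyset$.
Now let $I$ be a further interval.
If $I$ meets $\Delta$, we discard it and nothing changes.
Otherwise $I$ lies in a gap $J$.
Let $\alpha$ be the right end of $I^-_J$ and let $\beta$ be the left end of $I^+_J$.
The intersection of the old members of $\mathcal{I}_J$ is $[\beta,\alpha]$.

Suppose first that $I$ meets $[\beta,\alpha]$.
Then the enlarged family $\mathcal{I}_J$ still has a common point.
The new $I^-_J$ and $I^+_J$ can be chosen from $I$ and the two old ones.

Suppose next that $I$ lies to the right of $\alpha$.
Its left end is at least $\alpha+1$, so the point $\alpha+\frac12$ belongs to $J$.
We add this point to $\Delta$, which divides $J$ into two gaps.
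Every old member of $\mathcal{I}_J$ contains $\alpha$.
Hence $I$ is the only received interval in the right gap, and we store it in both roles.
The received intervals in the left gap are exactly the old members of $\mathcal{I}_J$ that end at $\alpha$.
The interval $I^-_J$ is a shortest of them, so it also has the largest left end among them.
We store it in both roles for the left gap.

The remaining case, where $I$ lies to the left of $\beta$, is symmetric.
In every case the two conditions are preserved, and no discarded interval is needed again.
$\blacksquare$

\end{document}
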